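# A Short Proof of the Consistency and Regret Guarantees for Multi-Robot Allocation in Non-Uniform Spatiotemporal Environments

Claude

*Autonomous unpublished manuscript*

**Abstract.** A robot team that monitors a spatiotemporal field must learn the field's lengthscales while deciding where to work. Naveed, Lee and Panagou proposed a two-phase framework for this task with two guarantees: the spatial lengthscale estimate converges almost surely, and the dynamic regret after $K$ iterations is $\mathcal O(\sqrt{K\log K})$. We give a short, self-contained proof of both, including the estimation rate behind the second. The proof uses the triangle inequality, Jensen's inequality and one lemma on monotone sequences. It needs no independence, no uniform law of large numbers and no linearized estimator. Second moments alone give regret $\mathcal O(\sqrt K)$ in $L^2$. Under the tail condition assumed in the original proof, the regret is almost surely $\mathcal O(\sqrt{K\log\log K})$.

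## I. Introduction

Gaussian Process (GP) models tell a robot team where its knowledge of a field is poor, but only if the kernel lengthscales are right. In a ***non-uniform spatiotemporal environment***, these lengthscales change from region to region. The framework of Naveed, Lee and Panagou [1] learns them by variogram fitting. Phase 1 estimates the spatial lengthscales. Phase 2 repeatedly refits the temporal lengthscales and reallocates the robots.

Our goal is a simple proof of the two guarantees for this framework: strong consistency in Phase 1 [1, Theorem 1] and sublinear dynamic regret in Phase 2 [1, Theorem 2].

Consistency of nonlinear least squares is usually derived from uniform convergence of the loss [2]. This is the route of [1], which also treats the residuals as independent. Lahiri, Lee and Cressie [3] give a general asymptotic theory of least squares variogram fitting, starting from the limiting behavior of the empirical variogram. For the regret, [1] linearizes the estimator, assumes a concentration inequality, and takes a union bound over regions and iterations. The closest other regret analyses concern greedy policies for bandits with a shared parameter [4], [5]. In particular, [5] bounds one-step regret by parameter error and obtains expected regret $\mathcal O(\sqrt K)$, assuming independent bounded rewards and reward functions that are Lipschitz with Lipschitz inverses.

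Our proof rests on three observations.

1. The triangle inequality controls the fitted variogram on every sample path, so the limit of the loss is never needed.
2. Sums of squared differences and sums of absolute regrets are both monotone, so one lemma gives the almost-sure limit in both theorems.
3. The normalized regret is bounded by an average of normalized estimation errors, so it inherits their moment bounds.

The tools are classical. The first observation is the minimum distance argument of Wolfowitz [6]. The monotone lemma combines Rajchman's subsequence of squares (see [7, Sec. 5.1]) with Etemadi's use of nonnegativity [8]. The one-step regret bound is the standard one, as in [5], and the averaging step is the convexity argument behind Orlicz norms [9, Sec. 2.2]. Our contribution is to show that these tools replace the whole analysis in [1] and sharpen its bound.

***Notation:*** The Euclidean norm is $\|\cdot\|$, and "a.s." means almost surely. Minimizers and maximizers are chosen measurably, with ties broken arbitrarily.

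## II. Preliminaries

### A. Clarity

Clarity [10] measures information on the scale $[0,1]$. A scalar Gaussian estimate with variance $\Pi$ has clarity $q=1/(1+\Pi)$. For the Matérn-1/2 temporal kernel, [1] uses the dynamics

$$\dot q=S(1-q)^2-2\lambda_t\big((\sigma_t^2+1)q^2-q\big),\tag{1}$$

where $S$ is the sensing rate and $(\sigma_t,\lambda_t)$ are the temporal kernel parameters. We need (1) only for an example in Section V.

### B. Variograms

The following notation covers both the spatial and the temporal fit in one region. Measurement pairs $(y_i,y_i')$ accumulate over time and are sorted by lag into $N_b$ fixed bins. If bin $b$ holds $n_b$ pairs, its empirical semivariance is

$$\hat\gamma_b=\frac1{n_b}\sum_{i\text{ in bin }b}\tfrac12(y_i-y_i')^2,$$

with $\hat\gamma_b=0$ for an empty bin. A variogram model $\gamma(h;\rho)\ge0$ with parameter $\rho=(\sigma,\lambda)\in\Lambda$ defines the vector

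$$\Gamma(\rho)=\big(\gamma(h_1;\rho),\dots,\gamma(h_{N_b};\rho)\big).$$

The least squares estimator is

$$\hat\rho\in\arg\min_{\rho\in\Lambda}\|\hat\gamma-\Gamma(\rho)\|^2.\tag{2}$$

## III. Problem Motivation & Formulation

### A. Overall Problem

The domain consists of $M$ regions. In each one the field is second-order stationary, with true spatial parameter $\rho_s^*$ and true temporal parameter $\rho_t^*$. For either fit, write $\rho^*\in\Lambda$ for the true parameter and

$$\varepsilon=\hat\gamma-\Gamma(\rho^*)$$

for the error of the empirical variogram. The problem is to turn a second-moment bound on $\varepsilon$ into guarantees for the estimates and the allocations.

**Assumption 1** ([1, Assumptions 5 and 6]). The set $\Lambda$ is compact, and $\Gamma$ is continuous and injective on $\Lambda$.

**Assumption 2** ([1, Assumption 3]). There is $v<\infty$ such that $\mathbb E[n_b\varepsilon_b^2]\le v$ for every bin and every sample size.

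In [1], continuity is invoked inside the proof. Assumption 2 follows from the conditions $\mathbb E[\varepsilon_b]=0$ and $\operatorname{Var}(\varepsilon_b)=\mathcal O(1/n_b)$ of [1], whether the counts are deterministic or conditioned on.

### B. Method Overview

Both guarantees use the same two facts. First, $\hat\rho$ fits the data at least as well as $\rho^*$ does, so

$$\|\Gamma(\hat\rho)-\Gamma(\rho^*)\|\le\|\Gamma(\hat\rho)-\hat\gamma\|+\|\hat\gamma-\Gamma(\rho^*)\|\le2\|\varepsilon\|.\tag{3}$$

Second, monotone sequences obey a strong law without any independence.

**Lemma 1.** *Let $0\le S_1\le S_2\le\cdots$ be random variables, and suppose $\mathbb E[(S_n-n\mu)^2]\le Cn$ for constants $\mu,C$ and all $n$. Then $S_n/n\to\mu$ a.s.*

*Proof.* The series $\sum_m(S_{m^2}/m^2-\mu)^2$ has expectation at most $C\sum_m m^{-2}<\infty$. It is therefore finite a.s., so $S_{m^2}/m^2\to\mu$ a.s. For $m^2\le n<(m+1)^2$,

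$$\frac{S_{m^2}}{(m+1)^2}\le\frac{S_n}{n}\le\frac{S_{(m+1)^2}}{m^2},$$

and both outer terms tend to $\mu$. ∎

## IV. Theoretical Guarantees

### A. Almost-Sure Convergence of the Spatial Lengthscale

Let $\hat\rho_{s,n}=(\hat\sigma_{s,n},\hat\lambda_{s,n})$ be the estimator (2) computed from the first $n$ concurrent pairs in a region.

**Assumption 3** ([1, Assumption 4]). For each bin, $n_b/n\to c_b>0$ a.s.

**Theorem 1.** *Under Assumptions 1–3, $\hat\rho_{s,n}\to\rho_s^*$ a.s. In particular, $\hat\lambda_{s,n}\to\lambda_s^*$ a.s.*

*Proof.* We show that $\varepsilon\to0$ by Lemma 1 and then apply (3).

Fix a bin $b$ and let $\mu=\gamma(h_b;\rho_s^*)$. Set $U_i=\frac12(y_i-y_i')^2$ if pair $i$ lies in bin $b$, and $U_i=\mu$ otherwise. Each $U_i$ is nonnegative, and $S_n=U_1+\dots+U_n$ satisfies $S_n-n\mu=n_b\varepsilon_b$. Since $n_b\le n$,

$$\mathbb E[(S_n-n\mu)^2]\le n\,\mathbb E[n_b\varepsilon_b^2]\le vn.$$

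Lemma 1 gives $(n_b/n)\varepsilon_b\to0$ a.s., so $\varepsilon_b\to0$ a.s. by Assumption 3.

There are finitely many bins, so (3) yields $\Gamma(\hat\rho_{s,n})\to\Gamma(\rho_s^*)$ a.s. A continuous injection on a compact set has a continuous inverse on its image. Hence $\hat\rho_{s,n}\to\rho_s^*$ a.s. ∎

The variance condition of [1] can also be read as a bound $v/m$ on the mean-square error of the first $m$ pairs of a bin. In that case, apply Lemma 1 directly to the running sum of that bin. The proof then needs only $n_b\to\infty$.

### B. Dynamic Regret Analysis of Phase II

*1) Oracle vs. Algorithm:* An allocation $a=(a_1,\dots,a_M)$ gives the number of robots in each region and ranges over a finite feasible set. Let $\Delta q_{j,k}(a_j;\lambda)$ be the clarity gain in region $j$ at iteration $k$, starting from the current state, when the temporal lengthscale is $\lambda$. This function may depend on the past in any way. The true and predicted total gains are

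$$G_k(a)=\sum_{j=1}^M\Delta q_{j,k}(a_j;\lambda_{t,j}^*),\qquad \hat G_k(a)=\sum_{j=1}^M\Delta q_{j,k}\big(a_j;\hat\lambda_{t,j}(k)\big).$$

The oracle maximizes $G_k$, and the algorithm's allocation $a(k)$ maximizes $\hat G_k$. This is the model analyzed in [1], whose bound on the "allocation gap" uses the first property explicitly and the second tacitly. Section V-B treats other planners. The regret is

$$r(k)=\max_aG_k(a)-G_k(a(k)),\qquad R(K)=\sum_{k=1}^Kr(k).\tag{4}$$

The proof in [1] works with a variant of (4) that has $\hat G_k(a(k))$ in place of $G_k(a(k))$. We cover both versions, and we bound the larger quantity $\bar R(K)=\sum_{k=1}^K|r(k)|$.

Let $N_j(k)$ be the number of samples from region $j$ up to iteration $k$. Define the normalized error

$$Z_{j,k}=\sqrt{N_j(k)}\,\big|\hat\lambda_{t,j}(k)-\lambda_{t,j}^*\big|.$$

The regret theorem of [1] takes the mean-square rate of [1, Lemma 2] as a hypothesis. We first prove that rate.

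**Assumption 4.** Each temporal fit satisfies Assumptions 1 and 2. Its map $\Gamma$ is differentiable at $\rho^*$, with a Jacobian $J$ of full column rank. For some $\beta>0$, every bin has $n_b\ge\beta N_j(k)$.

The variance, rank and coverage conditions are those used in the appendix of [1]. Compactness and injectivity are carried over from its spatial fit.

**Lemma 2.** *Under Assumption 4, there is $V<\infty$ such that*

$$\mathbb E[Z_{j,k}^2]\le V\quad\text{for all }j,k.\tag{5}$$

*Proof.* Fix a region and consider the ratio $\|\Gamma(\rho)-\Gamma(\rho^*)\|/\|\rho-\rho^*\|$ for $\rho\in\Lambda\setminus\{\rho^*\}$. In a small open ball around $\rho^*$, it is at least half the least singular value of $J$. On the compact remainder of $\Lambda$, it is continuous and positive. It therefore has a lower bound $\kappa>0$, and (3) gives $\|\hat\rho-\rho^*\|\le2\|\varepsilon\|/\kappa$. Thus

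$$Z_{j,k}^2\le\frac{4}{\beta\kappa^2}\sum_{b=1}^{N_b}n_b\varepsilon_b^2.\tag{6}$$

The right side has expectation at most $4N_bv/(\beta\kappa^2)$. Let $V$ be the largest of these $M$ constants. ∎

**Assumption 5** ([1, Assumption 7]). There is $L>0$ such that, for all $j,k,a_j$,

$$\big|\Delta q_{j,k}(a_j;\hat\lambda_{t,j}(k))-\Delta q_{j,k}(a_j;\lambda_{t,j}^*)\big|\le L\,\big|\hat\lambda_{t,j}(k)-\lambda_{t,j}^*\big|.$$

**Assumption 6** ([1, Assumption 8]). There is $c>0$ such that $N_j(k)\ge ck$ for all $j,k$.

Midway through its proof, [1] also assumes a concentration inequality. In our notation it says that, for some $\alpha>0$,

$$\mathbb P(Z_{j,k}>z)\le e^{-\alpha z^2}\quad\text{for all }z\ge0\text{ and all }j,k.\tag{7}$$

We use it only in part (ii) below.

**Theorem 2.** *Suppose that Assumptions 5 and 6 hold, together with the bound (5) supplied by Lemma 2. Let $A=4LM/\sqrt c$, $K\ge1$ and $\delta\in(0,1)$.*

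*(i) We have $\mathbb E[\bar R(K)^2]\le A^2VK$, and $\bar R(K)\le A\sqrt{VK/\delta}$ with probability at least $1-\delta$. Moreover, $R(K)/K\to0$ a.s. as $K\to\infty$.*

*(ii) If (7) holds, then with probability at least $1-\delta$,*

$$\bar R(K)\le A\sqrt{(2K/\alpha)\log(2/\delta)}.\tag{8}$$

*Moreover, $R(K)=\mathcal O(\sqrt{K\log\log K})$ a.s.*

*In particular, $R(K)=\mathcal O(\sqrt{K\log K})$ in $L^2$ and in probability under (i), and almost surely under (ii).*

*Proof.* We bound the regret by an average of the $Z_{j,k}$ and apply Jensen's inequality.

By Assumptions 5 and 6, the functions $G_k$ and $\hat G_k$ differ everywhere by at most

$$d_k=\frac{L}{\sqrt{ck}}\sum_{j=1}^MZ_{j,k}.$$

Their maxima therefore also differ by at most $d_k$. Since $a(k)$ maximizes $\hat G_k$,

$$r(k)=\big[\max G_k-\max\hat G_k\big]+\big[\hat G_k(a(k))-G_k(a(k))\big].\tag{9}$$

In the variant of (4), the second bracket is absent. In both cases $|r(k)|\le2d_k$.

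Let $W_K$ be the weighted average of the $Z_{j,k}$ over $j\le M$ and $k\le K$, with weights proportional to $k^{-1/2}$. The normalizing constant is $M\sum_{k\le K}k^{-1/2}\le2M\sqrt K$, so

$$\bar R(K)\le A\sqrt K\,W_K.\tag{10}$$

The weights are deterministic. Hence, for every convex $\phi\ge0$, Jensen's inequality gives

$$\mathbb E[\phi(W_K)]\le\sup_{j,k}\mathbb E[\phi(Z_{j,k})].\tag{11}$$

(i) Take $\phi(z)=z^2$. Then (5), (10) and (11) give $\mathbb E[\bar R(K)^2]\le A^2VK$, and Markov's inequality gives the probability bound. Lemma 1 with $S_K=\bar R(K)$ and $\mu=0$ gives $\bar R(K)/K\to0$ a.s.

(ii) Take $\phi(z)=e^{\alpha z^2/2}$. By (7),

$$\mathbb E[\phi(Z_{j,k})]=\int_0^\infty\mathbb P\big(\phi(Z_{j,k})>u\big)\,du\le1+\int_1^\infty u^{-2}\,du=2.$$

By (11) and Markov's inequality, $\phi(W_K)\le2/\delta$ with probability at least $1-\delta$. With (10), this is (8).

Finally, use (8) with $K=2^m$ and $\delta=m^{-2}$ for $m\ge2$. The Borel–Cantelli lemma gives $\bar R(2^m)=\mathcal O(\sqrt{2^m\log m})$ a.s. Since $\bar R$ is nondecreasing, $\bar R(K)=\mathcal O(\sqrt{K\log\log K})$ a.s. ∎

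If the hypotheses hold only from some fixed iteration $k_0$ onward, the earlier iterations add at most $2Mk_0$ to $\bar R(K)$, because each regional gain lies in $[-1,1]$. The rates are unchanged.

## V. Results & Discussion

The proofs above are complete. This section compares them with the original ones and explains the form of the hypotheses.

### A. Comparison of the Proofs

| Step | Argument in [1] | Argument here |
|---|---|---|
| Almost-sure limit | Strong law for i.i.d. residuals | Lemma 1 |
| Consistency | Expected loss, uniform convergence, cited argmin theorem | Inequality (3) |
| Mean-square rate | First-order linearization, covariance formula, uncorrelated bins | Inequality (3) and compactness |
| Cumulative regret | Union bound over $KM$ events | Jensen's inequality |
| Bound under (7), at confidence $1-\delta$ | $\mathcal O(\sqrt{K\log(KM/\delta)})$ | $\mathcal O(\sqrt{K\log(2/\delta)})$ |

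### B. Other Planners and Oracles

For an arbitrary planner, let $\eta(k)=\max\hat G_k-\hat G_k(a(k))$ be its loss in predicted gain. Identity (9) then holds with $r(k)-\eta(k)$ on the left. Every bound of Theorem 2 therefore applies to $R(K)-\sum_{k\le K}\eta(k)$. So a planner has regret $\mathcal O(\sqrt{K\log K})$ *if and only if* $\sum_{k\le K}\eta(k)$ has that order, in the same probabilistic sense.

Some such condition is necessary. The implementation in [1] uses a mixed-integer linear program (MILP) that minimizes time-to-clarity plus assignment costs, and the stated assumptions do not control its $\eta(k)$.

For example, take five robots and two single-point regions obeying (1), with known parameters $\lambda_t=1$ and $\sigma_t^2=3$. Let the sensing rates be $2a_1$ and $4a_2/3$. Start from the allocation $(2,3)$, with both clarities and both targets equal to $1/2$. This state is an equilibrium, and every time-to-clarity is zero. If moving costs more than staying, the MILP never changes the allocation. Yet the allocation $(3,2)$ has total clarity rate $\frac12-\frac13>0$. For a short fixed iteration length, the regret (4) thus grows linearly.

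One could instead measure the oracle's gains along its own clarity trajectory $q_j^*$, from the same initial state as the algorithm's trajectory $q_j$. The sum then telescopes to $R(K)=\sum_j[q_j^*(K+1)-q_j(K+1)]$. Under that reading, $|R(K)|\le M$ for every planner, including the MILP.

### C. The Role of the Tail Condition

The bound (5) alone does not give the rate $\sqrt{K\log K}$ almost surely. Take one region, one allocation, $N_1(k)=k$, the gain $\lambda^*-\lambda$, and the variant of (4). Then $r(k)=\hat\lambda(k)-\lambda^*$. For $m\ge2$, let $I_m$ be independent Bernoulli variables with mean $1/(m\log m)$. Consider an estimator that is exact for $k<4$ and has error

$$\hat\lambda(k)-\lambda^*=I_m\sqrt{2^{-m}m\log m},\qquad 2^m\le k<2^{m+1}.$$

It satisfies (5) with $V=2$. By the second Borel–Cantelli lemma, however, $R(2^{m+1})\ge\sqrt{2^m m\log m}$ for infinitely many $m$, a.s.

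For a GP sampled at deterministic times and locations, (7) can be dropped. Suppose that Assumptions 4–6 hold and that $\mathbb E[\varepsilon_b]=0$, as in [1]. Diagonalizing the Gaussian quadratic form $\hat\gamma_b$ gives $\varepsilon_b=\sum_i\theta_i(\xi_i^2-1)$ in distribution, with independent standard normal $\xi_i$. The second and fourth moments of $\xi_i^2-1$ are $2$ and $60$, so

$$\mathbb E[\varepsilon_b^4]\le15\,\mathbb E[\varepsilon_b^2]^2.$$

By (6) and (11), $\sup_K\mathbb E[W_K^4]<\infty$. Hence $\sum_mW_{2^m}^4/m^2<\infty$ a.s., which forces $W_{2^m}=o(\sqrt m)$. By (10) and monotonicity, $R(K)=o(\sqrt{K\log K})$ a.s.

## VI. Conclusion, Limitations, and Future Work

Both guarantees of [1] follow from one pathwise inequality, one monotone strong law and convexity. The argument removes the independence used in the original consistency proof and improves the regret rate. Like [1], it takes the variance of the empirical variogram and the coverage of the bins as hypotheses. It bounds the regret caused by estimating the lengthscales, while any loss from optimizing a surrogate objective appears separately as $\sum_k\eta(k)$. A natural next step is to find conditions on the assignment costs and clarity targets that make this sum sublinear for the MILP.
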